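\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\cH}{\mathcal{H}_f}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cx}{\mathbb{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Exact Asymptotic Size of Feedforward ReLU Networks\\ Approximating Elementary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many hidden units a general feedforward network needs to approximate a function of $n$ variables with uniform error $\varepsilon$. First, the lower bound of Mehrabi, Tchamkerten and Yousefi is extended from segments to convex sets of any dimension. This multiplies its leading term by $n$ and covers indefinite Hessians. Second, the new bound is shown to be asymptotically exact for ReLU networks. Every elementary function whose Hessian is somewhere nonsingular has minimal network size $(\frac n2+o(1))\log_2\frac1\varepsilon$. This applies to polynomials of any degree and to all nonsingular formulas built from arithmetic operations, roots, exponentials, logarithms and trigonometric functions.
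\end{abstract}

\section{Introduction}

Networks of rectified linear units (ReLUs) are dense in the continuous functions on a compact set \cite{leshno}. The quantitative question is how many units a given function requires at a given error $\varepsilon$.

For a fixed smooth function, lower bounds are usually obtained by restricting the network to a segment and counting linear pieces \cite{telgarsky16,yarotsky,liang}. Mehrabi, Tchamkerten and Yousefi \cite{mty} sharpened this argument for networks whose connections may skip layers. Their main theorem implies that a strongly convex function needs $\frac12\log_2\frac1\varepsilon-O(1)$ ReLUs. Upper bounds are usually obtained by composing approximate multipliers. Polynomials then cost $O(\log\frac1\varepsilon)$ units, with a constant that grows with the degree \cite{yarotsky,liang}, and rational or analytic functions cost a power of $\log\frac1\varepsilon$ \cite{telgarsky17,osz}. In such constructions each multiplication is paid for separately, so one might expect complicated functions to cost much more than a count of pieces predicts.

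In this paper we show that the count of pieces, once carried out in $n$ dimensions, gives the exact leading term. We first strengthen the main theorem of \cite{mty} (Theorem~\ref{thm:lower}). For ReLUs the new bound is $\frac n2\log_2\frac1\varepsilon-O(1)$ whenever the Hessian is nonsingular at one point.

The second and principal contribution (Theorem~\ref{thm:exact}) is that $(\frac n2+o(1))\log_2\frac1\varepsilon$ units suffice for every elementary function. Thus the leading term does not depend on the function. In the construction, the units that locate the input to within $\sqrt\varepsilon$ also perform almost all of the arithmetic. Many products are superimposed on these units, and a vanishing fraction of extra units separates them by means of checksums.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:comparison} relates them to earlier work. The proofs are in Section~\ref{sec:analysis}.

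\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{mty}. Let $\cR\subset\R^n$ be compact and convex, with nonempty interior $\mathring\cR$. An activation $\sigma$ belongs to $\Sigma_t$, $t\ge2$, if $\R$ splits into $t$ intervals on each of which $\sigma$ is affine. Continuity is not required. The ReLU $z^+=\max(z,0)$ belongs to $\Sigma_2$.

A network $f\in\mathbb F_\sigma$ is acyclic. Each hidden unit applies $\sigma$ to an affine function of the inputs and of earlier hidden units, and the output is an affine function of the inputs and hidden units. The weights are arbitrary real numbers. We also use networks with several outputs.

\begin{definition}[Size, depth and width]
The set of hidden units of $f$ is $\cH$. The depth of a unit is the length of a longest path from an input to it. We write $d_f$ for the largest depth of a hidden unit, $\omega_i$ for the number of hidden units of depth $i$, and $\omega_f=|\cH|/d_f$.
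\end{definition}

\begin{definition}[Approximation cost]
A network $f$ is an $\varepsilon$-approximation of $g$ if $\sup_{\cR}|f-g|\le\varepsilon$. The least $|\cH|$ among ReLU $\varepsilon$-approximations of $g$ is denoted by $N(g,\varepsilon)$.
\end{definition}

\begin{definition}[Elementary function]\label{def:elem}
Let $F:\Cx^{n+2q}\to\Cx^q$ be a polynomial map and put $\Phi(\vect x,\vect z)=F(\vect x,\vect z,e^{\vect z})$, where the exponential acts coordinatewise. Let $\vect u:\cR\to\Cx^q$ be continuous and suppose that, for every $\vect x\in\cR$,
\[
\Phi(\vect x,\vect u(\vect x))=0
\quad\text{and}\quad
A(\vect x):=\partial_{\vect z}\Phi(\vect x,\vect u(\vect x))\ \text{is invertible}.
\]
The real part of a coordinate of such a map $\vect u$ is called an elementary function on $\cR$.
\end{definition}

By the implicit function theorem, elementary functions are analytic on $\mathring\cR$. To put a formula in this form, introduce one unknown $z'$ per operation, with one of the equations
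\[
z'-P=0,\qquad Pz'-1=0,\qquad z'-e^{z_i}=0,\qquad e^{z'}-P=0.
\]
Here $z_i$ is an earlier unknown and $P$ is a polynomial in $\vect x$ and the earlier unknowns. The Jacobian is triangular with nonzero diagonal. Hence the class contains every formula built from real constants, coordinates, arithmetic operations, real powers, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$, provided that on $\cR$ the denominators do not vanish and the arguments of logarithms and noninteger powers are positive.

\section{Main Results}\label{sec:main}

Let $g\in C^2(\mathring\cR)$ and let $K\subset\mathring\cR$ be a compact convex set of dimension $k\ge1$. Write $\nabla_K^2g$ for the $k\times k$ Hessian of $g$ along $K$, in a fixed orthonormal basis. Set
\[
\Psi(g,K)=\min\big\{|\det H|^{1/2}:H\in\operatorname{conv}\nabla_K^2g(K)\big\},
\qquad
\beta_k(\omega)=\sum_{j=0}^k\binom\omega j(t-1)^j .
\]

\begin{theorem}\label{thm:lower}
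Let $f\in\mathbb F_\sigma$, $\sigma\in\Sigma_t$, be an $\varepsilon$-approximation of $g$. For every $K$ as above,
\begin{equation}\label{eq:lower}
t^{|\cH|}\ \ge\ \prod_{i=1}^{d_f}\beta_k(\omega_i)\ \ge\ \frac{\vol_k(K)\,\Psi(g,K)}{(4k^2\sqrt\varepsilon)^k}.
\end{equation}
If $\nabla_K^2g\succeq\mu I$ on $K$ with $\mu>0$, the last expression may be replaced by $\vol_k(K)\big(\frac{\mu k}{8\pi e\varepsilon}\big)^{k/2}$.
\end{theorem}

\begin{corollary}\label{cor:rank}
Under the same assumptions, if $\nabla^2g$ has rank $k\ge1$ at a point of $\mathring\cR$, then $|\cH|\ge\frac k2\log_t\frac1\varepsilon-O_g(1)$.
\end{corollary}
\begin{proof}
The Hessian at that point is nonsingular on its range. A small $k$-dimensional ball $K$ centred there and parallel to this range has $\Psi(g,K)>0$.
\end{proof}

\begin{corollary}\label{cor:convex}
Under the same assumptions, if $\cR=[0,1]^n$ and $\nabla^2g\succeq\mu I$ on $\mathring\cR$ with $\mu>0$, then
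\[
|\cH|\ge\frac n2\log_t\frac{\mu n}{8\pi e\varepsilon}
\qquad\text{and}\qquad
\Big(e+\frac{e(t-1)\omega_f}{n}\Big)^{d_f}\ge\sqrt{\frac{\mu n}{8\pi e\varepsilon}} .
\]
\end{corollary}
\begin{proof}
Let $K$ exhaust the open cube. For the second inequality, use $\beta_n(\omega)\le z^{-n}e^{(t-1)z\omega}$, valid for $0<z\le1$, with $z=n/(n+(t-1)\omega_f)$.
\end{proof}

The next theorem shows that the coefficient $n/2$ is exact for each individual elementary function with a nonsingular Hessian.

\begin{theorem}\label{thm:exact}
Let $g$ be elementary on $\cR\subset\R^n$. If $\det\nabla^2g$ is not identically zero on $\mathring\cR$, then
\begin{equation}\label{eq:exact}
\lim_{\varepsilon\to0}\frac{N(g,\varepsilon)}{\log_2(1/\varepsilon)}=\frac n2 .
\end{equation}
Moreover, with no condition on the Hessians, any fixed finite family of elementary functions on $\cR$ is $\varepsilon$-approximated by the outputs of one ReLU network with at most $(\frac n2+o(1))\log_2\frac1\varepsilon$ hidden units.
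\end{theorem}

For example, $x^2$, $x^{100}$, $e^x$ and $\sin(\log(2+x))$ on $[0,1]$ all cost $(\frac12+o(1))\log_2\frac1\varepsilon$ units. On $[0,1]^n$, $n\ge2$, equation \eqref{eq:exact} holds for
\[
e^{-\|\vect x\|^2},\qquad \log\Big(1+\sum_ie^{x_i}\Big),\qquad x_1x_2\cdots x_n .
\]

In one dimension, the trade-off between depth and width in \eqref{eq:lower} also has the right exponent at every fixed width. By a layering we mean an ordered partition of the hidden units in which each unit reads only the inputs and earlier layers.

\begin{corollary}\label{cor:width}
Let $g$ be elementary and not affine on an interval, and fix an integer $\omega\ge1$. The least $d$ for which some ReLU $\varepsilon$-approximation of $g$ has a layering into $d$ layers of at most $\omega$ units satisfies $(\omega+1)^d=\varepsilon^{-1/2+o(1)}$.
\end{corollary}

The upper bounds count units, as do the lower bounds of \cite{mty}. They use skip connections and very large weights, and the $o(1)$ term depends on $g$ and is not quantified here. If the largest rank of the Hessian is $k<n$, our results only place the coefficient between $k/2$ and $n/2$.

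\section{Comparison with Previous Works}\label{sec:comparison}

Take $K=[\vect x,\vect y]$ in Theorem~\ref{thm:lower}, with unit direction $\vect v$. The inequality of arithmetic and geometric means gives
\[
\big((t-1)\omega_f+1\big)^{d_f}\ge\frac{\|\vect x-\vect y\|_2}{4\sqrt\varepsilon}\,\min_K|\vect v^T\nabla^2g\,\vect v|^{1/2}.
\]
Theorem~1 of \cite{mty} is this inequality with $|\vect v^T\nabla^2g\,\vect v|$ replaced by a lower bound for it: the least absolute eigenvalue where the Hessian is definite, and zero elsewhere. Taking $k=n$ instead gains a factor $n$ in the leading term of the size. For $x_1\cdots x_n$, whose Hessian has trace zero, both Theorem~1 and the Laplacian bound (Theorem~2) of \cite{mty} vanish. Related lower bounds in terms of depth and size appear in \cite{yarotsky,pv,liuliang}.

The ingredients of Theorem~\ref{thm:lower} are classical. Counting regions layer by layer with hyperplane arrangements is standard \cite{raghu,serra}. So is the role of volume and of the Hessian determinant in piecewise linear approximation \cite{gruber,pottmann}. The main novelty is that this bound is attained.

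For $x^2$, Yarotsky's sawtooth construction \cite{yarotsky}, implemented with one unit per fold, attains the coefficient $1/2$. A single quadratic form follows by diagonalization. For univariate polynomials of degree $p$ with normalized coefficients, Liang and Srikant \cite{liang} use $O(p\log\frac p\varepsilon)$ ReLUs and step units, and they give a multivariate version. Telgarsky \cite{telgarsky17} obtains polylogarithmic size for rational functions. Opschoor, Schwab and Zech \cite{osz} obtain size $O(\log^{n+1}\frac1\varepsilon)$ for the larger class of analytic functions on a cube; see \cite{lai} for recent depth--width trade-offs. Several of these works also control the number of connections, which we do not. We know of no earlier determination of the leading constant for general polynomials or elementary functions. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\caption{Bounds on the number of hidden units, for $t=2$ and $\cR=[0,1]^n$.}\label{tab}
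\medskip
\begin{tabular}{lll}
\toprule
 & Earlier & Here\\
\midrule
Lower, $\mu$-strongly convex & $\frac12\log_2\frac{\mu n}{16\varepsilon}$ \cite{mty} & $\frac n2\log_2\frac{\mu n}{8\pi e\varepsilon}$\\[3pt]
Lower, nonsingular Hessian & $\frac12\log_2\frac1\varepsilon-O(1)$ if definite \cite{mty} & $\frac n2\log_2\frac1\varepsilon-O(1)$\\[3pt]
Upper, degree $p$, $n=1$ & $O(p\log\frac p\varepsilon)$ \cite{liang} & $(\frac12+o(1))\log_2\frac1\varepsilon$\\[3pt]
Upper, elementary & $\operatorname{polylog}\frac1\varepsilon$ \cite{liang,osz} & $(\frac n2+o(1))\log_2\frac1\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

The construction borrows several ideas. Folding is from \cite{telgarsky16,yarotsky}, bit extraction from \cite{bmm}, and multiplication by a bit with one ReLU from \cite{liang}. Medians are used to remove exceptional regions in \cite{lu}. Lemma~\ref{lem:sep} is modelled on interference alignment \cite{cj}. Lemma~\ref{lem:multi} uses the disjoint recovery sets that underlie subcube batch codes \cite{ikos} and Uhlig's mass production of circuits \cite{uhlig}. Newton iteration at increasing precision and splitting the argument of the exponential are familiar from multiple-precision arithmetic \cite{brent}. Systems of the kind in Definition~\ref{def:elem} are studied in \cite{khovanskii}.

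\section{Analysis}\label{sec:analysis}

Propositions~\ref{prop:count} and~\ref{prop:vol} bound the number and the volume of the linear pieces, and they give Theorem~\ref{thm:lower}. Four lemmas then lead to Proposition~\ref{prop:main}, which rounds a number and multiplies a vector by the powers of the rounded value, at about one unit per bit in total. Lemma~\ref{lem:newton} reduces Theorem~\ref{thm:exact} to that proposition.

\begin{proposition}\label{prop:count}
Let $f\in\mathbb F_\sigma$, $\sigma\in\Sigma_t$, have a layering with layer sizes $\omega_1,\dots,\omega_d$. Up to a null set, a $k$-dimensional compact convex set $K\subseteq\cR$ is the union of at most $\prod_i\beta_k(\omega_i)$ relatively open convex sets on each of which $f$ is affine.
\end{proposition}
\begin{proof}
Consider $\omega$ families of at most $t-1$ parallel hyperplanes in $\R^k$. They determine at most $\beta_k(\omega)$ open cells. This is clear if $k=0$ or $\omega=0$. Otherwise, by induction, each hyperplane of the last family adds at most $\beta_{k-1}(\omega-1)$ cells, and
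\[
\beta_k(\omega)=\beta_k(\omega-1)+(t-1)\beta_{k-1}(\omega-1).
\]
On a cell where the first $i-1$ layers are affine, the argument of each unit of layer $i$ is affine. If this argument is constant, so is the unit. If not, the unit changes piece along at most $t-1$ parallel hyperplanes. So layer $i$ splits the cell into at most $\beta_k(\omega_i)$ cells.
\end{proof}

\begin{proposition}\label{prop:vol}
Let $g$ and $K$ be as in Theorem~\ref{thm:lower}. Suppose that $g$ is within $\varepsilon$ of an affine function $l$ on a $k$-dimensional convex set $C\subseteq K$. Then $\vol_k(C)\Psi(g,K)\le(4k^2\sqrt\varepsilon)^k$. If $\nabla_K^2g\succeq\mu I$ on $K$ with $\mu>0$, then $\vol_k(C)\le(\frac{8\pi e\varepsilon}{\mu k})^{k/2}$.
\end{proposition}
\begin{proof}
Identify the affine hull of $K$ with $\R^k$. We may assume that $C$ is closed. By John's theorem \cite{john}, $C$ contains an ellipsoid whose dilate by $k$ about its centre contains $C$. Hence there are $\vect c$ and a matrix $T$ with
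\[
\vect c+T[-1,1]^k\subseteq C\subseteq\vect c+k^{3/2}T[-1,1]^k .
\]
Put $G(\vect z)=(g-l)(\vect c+T\vect z)$ and $\varphi(\vect z)=\prod_i(1-|z_i|)$, a probability density on $[-1,1]^k$. Then $\int\varphi\nabla^2G=T^THT$ for some $H\in\operatorname{conv}\nabla_K^2g(K)$.

Integrate by parts. A diagonal entry is an average of second differences of $G$. An off-diagonal entry is an average of integrals $\iint G\operatorname{sign}(z_iz_j)\,dz_i\,dz_j$ over $[-1,1]^2$. Every entry therefore has absolute value at most $4\varepsilon$. Hadamard's inequality gives $|\det T|\,\Psi(g,K)\le(4\varepsilon\sqrt k)^{k/2}$. Since $\vol_k(C)\le(2k^{3/2})^k|\det T|$, the first claim follows.

In the strongly convex case, all $\vect x,\vect y\in C$ satisfy
\[
\tfrac\mu4\|\vect x-\vect y\|_2^2\le g(\vect x)+g(\vect y)-2g\big(\tfrac{\vect x+\vect y}2\big)\le4\varepsilon .
\]
By the isodiametric inequality, $\vol_k(C)$ is at most the volume of a ball of radius $2\sqrt{\varepsilon/\mu}$. The unit ball has volume at most $(2\pi e/k)^{k/2}$.
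\end{proof}

All networks constructed below are ReLU networks. A quantity is \emph{available} if it is an affine function of the inputs and of the units built so far. The \emph{cost} of a quantity is the number of further units used to make it available. A priori bounds on real multiplicands affect the weights but never the cost. Let
\[
\Lambda(h)=\dist(h,2\Z)\in[0,1].
\]

\begin{lemma}\label{lem:tools}
Let $\xi,y,z,h,w$ be available, with $|y|\le Y$, and let $W\ge2$ be an integer.
\begin{enumerate}
\item[(a)] A maximum or minimum of two available numbers costs one unit, and clamping to an interval costs two. If $\xi\in\{0,1\}$, then $\xi y$ costs one unit.
\item[(b)] Suppose that $z$ is within $1/4$ of an integer $S$ with $|S|\le W$. The binary digits of $S+W$, and hence $S$, cost $2\log_2W+O(1)$. After that, $Sy$ costs $\log_2W+O(1)$.
\item[(c)] If $w>0$ and $0\le h\le Ww$, then $w\Lambda(h/w)$ is computed by $\lceil\log_{\omega+1}W\rceil$ layers of $\omega$ units. In particular it costs $\log_2W+O(1)$.
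\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $\max(y,z)=y+(z-y)^+$ and $\xi y=(y+Y(2\xi-1))^+-Y\xi$.

For (b), if $0\le S+W<2^j$, the digit of weight $2^{j-1}$ is $2(z+W-2^{j-1})+\frac32$ clamped to $[0,1]$. Subtract its contribution and repeat. To obtain $Sy$, apply (a) to each digit.

For (c), let $T=(\omega+1)^jw$ and $0\le h\le(\omega+1)T$. The number
\[
T\Lambda(h/T)=h+2\sum_{i=1}^\omega(-1)^i(h-iT)^+
\]
lies in $[0,T]$ and is congruent to $\pm h$ modulo $2w$. Repeat this step with $j$ decreasing to $0$.
\end{proof}

A \emph{line in direction $j$} of the grid $\{0,\dots,M-1\}^r$ is a set of $M$ points that differ only in coordinate $j$. The grid has $rM^{r-1}$ lines. Identify the point $(i_1,\dots,i_r)$ with the integer $i=\sum_ji_jM^{j-1}$. Given an integer $L\ge2$, a vector $\vect y\in\R^r$ and $\eta>0$, define
\begin{equation}\label{eq:scale}
c_j(i)=L^{i_jM^{j-1}},\qquad w(i)=1+\eta\sum_{j=1}^r\frac{L^i}{c_j(i)}\,y_j .
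\end{equation}
Note that $\prod_jc_j(i)=L^i$. The next lemma recovers the product of a long integer with a whole vector from one scalar product per digit.

\begin{lemma}\label{lem:sep}
Let $r,M\ge2$, and let $\eta$ be small enough in terms of $r,M,L,Y$. Suppose that $\vect y\in[-Y,Y]^r$ and the numbers $\psi(i)=d(i)w(i)$, $0\le i<M^r$, are available, where the $d(i)$ are integers with $|d(i)|\le2L$. Put $\Delta=\sum_id(i)L^i$. Then the vector $\Delta\vect y$ costs at most $3rM^{r-1}\log_2L+O_{r,M}(1)$.
\end{lemma}
\begin{proof}
For a line $\lambda$ put $S_\lambda=\sum_{i\in\lambda}d(i)$. For small $\eta$, the available number $\sum_{i\in\lambda}\psi(i)$ is within $1/4$ of $S_\lambda$. Using Lemma~\ref{lem:tools}(b), compute $S_\lambda$ and $S_\lambda y_j$, where $j$ is the direction of $\lambda$. Doing so for all lines has the stated cost. Now
\[
\sum_ic_j(i)\psi(i)=\eta\Delta y_j+\sum_ic_j(i)d(i)+\eta\sum_{j'\ne j}y_{j'}\sum_i\frac{c_j(i)L^i}{c_{j'}(i)}\,d(i).
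\]
For $j'\ne j$, neither $c_j(i)$ nor $L^i/c_{j'}(i)$ depends on $i_{j'}$. Grouping along lines in direction $j'$ shows that the last two terms are fixed linear combinations of the quantities just computed. Hence $\Delta y_j$ is available.
\end{proof}

\begin{lemma}\label{lem:int}
If an integer $S$ with $|S|\le W$ and a vector $\vect y\in[-Y,Y]^r$ are available, then $S\vect y$ costs at most $4\log_2W+O_r(1)$.
\end{lemma}
\begin{proof}
We may assume $r\ge2$. Take $M=3r$ and let $L$ be the least power of $2$ with $L^{M^r}>2W$. Extract the binary digits of $S+W$ and group them into base-$L$ digits $d(i)$. All the products $d(i)w(i)$ together cost one unit per binary digit. Lemma~\ref{lem:sep} then gives $(S+W)\vect y$ with $M^r\log_2L+O_r(1)=\log_2W+O_r(1)$ further units.
\end{proof}

The following lemma is the reason why the degree does not affect the leading term. It removes all repeated factors at the price of a few checksums.

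\begin{lemma}\label{lem:multi}
Let the variables $X_i$ be indexed by $\{0,\dots,M-1\}^p$, and put $S_\lambda=\sum_{i\in\lambda}X_i$ for each line $\lambda$. Every polynomial of degree at most $p$ in the $X_i$ is a linear combination of products
\[
\prod_{i\in T}X_i\ \prod_\lambda S_\lambda^{j_\lambda},
\qquad T\text{ a set of indices},\quad |T|+\sum_\lambda j_\lambda\le p .
\]
\end{lemma}
\begin{proof}
Define the excess of a monomial as its degree minus the number of distinct variables in it. A monomial of excess zero has the required form. Otherwise some $X_i^2$ divides it, and at most $p-2$ other variables occur. The $p$ lines through $i$ meet only at $i$, so one of them, $\lambda$, contains none of these other variables. Replace one factor $X_i$ by $S_\lambda-\sum_{i'\in\lambda\setminus\{i\}}X_{i'}$. This preserves the total degree in $X$ and $S$, and in every resulting term the monomial in $X$ has smaller excess. Induction on the excess completes the proof.
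\end{proof}

A continuous network cannot round correctly at every input. We therefore compute $V$ \emph{versions} of the rounded value. They share almost all their units and fail on disjoint sets.

\begin{proposition}\label{prop:main}
Fix integers $p,r_0,V\ge1$ and $\zeta>0$. For all sufficiently large $\kappa$ and all $Y\ge1$ there exist a positive integer $Q=O(2^\kappa)$, pairwise disjoint sets $Z_1,\dots,Z_V\subset[0,1]$, maps
\[
a_v:[0,1]\setminus Z_v\to Q^{-1}\Z\quad\text{with}\quad|a_v(x)-x|\le2^{-\kappa},
\]
and a network with at most $(1+\zeta)\kappa$ hidden units, with the following property. Its inputs are $x\in[0,1]$ and $\vect y^1,\dots,\vect y^V\in\R^{r_0}$. If $x\notin Z_v$ and $\|\vect y^v\|_\infty\le Y$, then its $v$-th group of outputs is exactly
\[
\big(a_v(x)^j\,\vect y^v\big)_{0\le j\le p},
\]
whatever the values of the other vectors $\vect y^{v'}$.
\end{proposition}

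\begin{proof}
Let $M_0,M\ge2$ be constants to be chosen at the end, and set
\[
G=M_0^p,\qquad r=V(r_0+1)2^G,\qquad B=GM^r .
\]
Split $\{1,\dots,B\}$ into the $G$ consecutive \emph{stages} $I_j=\{jM^r-i:0\le i<M^r\}$. Choose an integer $L\ge4$ such that $\ell=\log_2L$ satisfies $\kappa+1\le B\ell\le\kappa+O(1)$, and put $Q=L^B$. In this proof $O(1)$ may depend on $p,r_0,V,M_0,M$, but not on $\kappa$ or $Y$.

\medskip\noindent\emph{Step 1: a generic chain of folds.}
Choose $\theta_1,\dots,\theta_B\in(0,L^{-B})$ such that $1,\theta_1,\dots,\theta_B$ are linearly independent over $\Q$. Define continuous functions of $x\in[0,1]$ by
\[
\rho_0=x,\qquad h_b=L\rho_{b-1}+\theta_b,\qquad\rho_b=\Lambda(h_b)\qquad(1\le b\le B).
\]
For every $x$,
\begin{equation}\label{eq:generic}
\dim_\Q\Big\{\vect c\in\Q^B:\sum_bc_bh_b\in\Q\Big\}\le1 .
\end{equation}
Indeed, $\rho_b\equiv\pm h_b$ modulo $\Q$. So the image of the $\Q$-linear map $\vect c\mapsto\sum_bc_bh_b\in\R/\Q$ contains $\theta_2,\dots,\theta_B$, and the map has rank at least $B-1$.

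Put $\tau_b=\dist(h_b,\Z)=\min(\rho_b,1-\rho_b)$. By \eqref{eq:generic}, at most one $\tau_b$ vanishes at any $x$. The second smallest of the $\tau_b$ thus has a positive minimum on $[0,1]$. Choose $\gamma>0$ so that $(V+1)\gamma$ is smaller than this minimum and than $L^{-B}$. Define the disjoint sets
\[
Z_v=\{x:v\gamma<\min_b\tau_b<(v+1)\gamma\}.
\]
If $x\notin Z_v$, each index $b$ is either \emph{critical}, meaning $\tau_b\le v\gamma$, or \emph{regular}, meaning $\tau_b\ge(v+1)\gamma$. At most one index is critical.

\medskip\noindent\emph{Step 2: the rounded values.}
Fix $v$ and $x\notin Z_v$. For regular $b$ there are unique $\delta_b\in2\Z$ and $s_b\in\{\pm1\}$ with $h_b=\delta_b+s_b\rho_b$. For critical $b$, set $s_b=1$ and let $\delta_b$ be the even integer nearest to $h_b-\rho_b$. The function $h-\Lambda(h)$ is $2$-Lipschitz and takes even values at integers, so in this case
\begin{equation}\label{eq:critical}
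|h_b-\rho_b-\delta_b|\le2V\gamma .
\end{equation}
In both cases $|L\rho_{b-1}-\delta_b-s_b\rho_b|\le3L^{-B}$. Define
\[
d_b=s_1\cdots s_{b-1}\delta_b,\qquad
\Delta_j=\sum_{b\in I_j}d_bL^{jM^r-b},\qquad
a_v(x)=\sum_{b=1}^Bd_bL^{-b}=\sum_{j=1}^G\Delta_jL^{-jM^r}.
\]
Then $|d_b|\le2L$ and $|\Delta_j|\le4L^{M^r}$. Unrolling the recursion gives
\[
|x-a_v(x)|\le L^{-B}+\frac{3L^{-B}}{L-1}\le2L^{-B}\le2^{-\kappa}.
\]

\medskip\noindent\emph{Step 3: two checksums determine the signs of a stage.}
The map $\Gamma(h)=(\Lambda(h),\Lambda(h+\frac12))$ is injective on $\R/2\Z$. For a stage $I$ and $\vect s'\in\{\pm1\}^I$, put
\[
\Theta(\vect s')=\sum_{i=0}^1\Big\|\Gamma\Big(\sum_{b\in I}b^ih_b\Big)-\Gamma\Big(\sum_{b\in I}b^is'_b\rho_b\Big)\Big\|_1 .
\]
We claim that $\Theta(\vect s')=0$ if and only if the set $E=\{b\in I:h_b-s'_b\rho_b\notin2\Z\}$ is empty. Sufficiency is clear. For $b\in E$ we have $h_b+s_b'\rho_b\in2\Z$, so $h_b-s'_b\rho_b\equiv2h_b\pmod2$ and $h_b\notin\Z$. Thus $\Theta(\vect s')=0$ implies
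\[
\sum_{b\in E}h_b\in\Z,\qquad\sum_{b\in E}b\,h_b\in\Z .
\]
The first relation rules out $|E|=1$. If $|E|\ge2$, the two relations are independent, contrary to \eqref{eq:generic}. This proves the claim.

For $b\in I$ define the continuous function of $x$
\[
\phi_b=\min_{\vect s':\,s'_b=-1}\Theta(\vect s')-\min_{\vect s':\,s'_b=1}\Theta(\vect s').
\]
If $h_b\notin\Z$, the claim shows that $\phi_b\ne0$ and that its sign is the unique $s\in\{\pm1\}$ with $h_b-s\rho_b\in2\Z$. The sets $\{x:\tau_b\ge\gamma\}$ are compact. Hence there is $\phi_*>0$, independent of $x$ and $v$, such that
\begin{equation}\label{eq:margin}
s_b\phi_b\ge\phi_*\quad\text{for every regular }b .
\end{equation}

\medskip\noindent\emph{Step 4: the shared units.}
The network treats the stages in order. Stage $j$ receives a vector $\vect y\in\R^r$, specified in Step~6, which is available before the stage starts. It first clamps the coordinates of $\vect y$ to $[-Y',Y']$, where $Y'=Y(4L^{M^r})^G$. For $b\in I_j$, let $w_b=w(jM^r-b)$ be given by \eqref{eq:scale} for the clamped vector. The network computes the perturbed chain
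\begin{equation}\label{eq:chain}
\tilde\rho_0=x,\qquad\tilde h_b=L\tilde\rho_{b-1}+\theta_b,\qquad\tilde\rho_b=w_b\Lambda(\tilde h_b/w_b).
\end{equation}
It also computes the numbers $\tilde\phi_b$ obtained by substituting $\tilde h,\tilde\rho$ for $h,\rho$ in Step~3.

Because of the clamping, $w_b\to1$ uniformly over all inputs as $\eta\to0$. The perturbed quantities are continuous in $(x,w_1,\dots,w_B)$ and equal the unperturbed ones when all $w_b=1$. We can therefore fix $\eta$ so small that Lemma~\ref{lem:sep} applies with the bound $Y'$ and that, for all inputs,
\begin{equation}\label{eq:close}
|w_b-1|\le\tfrac1{10},\qquad
|\tilde h_b-h_b|,\ \Big|\frac{\tilde h_b}{w_b}-h_b\Big|,\ |\tilde\rho_b-\rho_b|\le\frac\gamma4,\qquad
|\tilde\phi_b-\phi_b|\le\frac{\phi_*}2 .
\end{equation}

Since $0\le\tilde h_b\le2Lw_b$, the whole chain costs $B\ell+O(1)$ by Lemma~\ref{lem:tools}(c). In each stage, the two values $\Gamma(\sum_bb^i\tilde h_b)$ cost $4\ell+O(1)$ together. Every other argument of $\Gamma$ ranges over an interval of length $O(1)$, and there are $O(1)$ sign vectors. So all the $\tilde\phi_b$ cost $4G\ell+O(1)$.

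\medskip\noindent\emph{Step 5: the units of one version in one stage.}
Consider version $v$ and stage $j$, and assume $x\notin Z_v$. Let $\chi_b\in\{0,1\}$ indicate that $b$ is critical. By \eqref{eq:close}, the number $\min(\tilde\rho_b,1-\tilde\rho_b)$ is at most $(v+\frac14)\gamma$ for critical $b$ and at least $(v+\frac34)\gamma$ for regular $b$. Clamping an affine function of it gives $\chi_b$ exactly. By \eqref{eq:margin} and \eqref{eq:close}, the bit $(1+s_b)/2$ is the maximum of $\chi_b$ and of $2\tilde\phi_b/\phi_*$ clamped to $[0,1]$.

For regular $b$, the numbers $\tilde h_b/w_b$ and $h_b$ lie strictly between the same two consecutive integers. This gives the exact identity
\[
\delta_bw_b=\tilde h_b-s_b\tilde\rho_b .
\]
So the folds have already performed this multiplication, and reading it off costs $O(1)$.

To treat a possible critical index, form $h^*=\sum_{b\in I_j}\chi_b(\tilde h_b-\tilde\rho_b)$ and $w^*=\sum_{b\in I_j}\chi_bw_b$. Let $\delta^*=\delta_b$ if some $b\in I_j$ is critical, and $\delta^*=0$ otherwise. By \eqref{eq:critical} and \eqref{eq:close}, $|h^*-\delta^*|\le2(V+1)\gamma\le\frac14$. By Lemma~\ref{lem:tools}(b), $\delta^*w^*$ costs $3\ell+O(1)$. With $O(1)$ further multiplications by bits we obtain, for all $b\in I_j$,
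\[
d_bw_b=s_1\cdots s_{b-1}\big[(1-\chi_b)(\tilde h_b-s_b\tilde\rho_b)+\chi_b\delta^*w^*\big].
\]
Lemma~\ref{lem:sep} now gives the product of the clamped vector with the integer $\Delta_j$ of version $v$. The cost of this step is $(3+3rM^{r-1})\ell+O(1)$ for each pair $(v,j)$.

\medskip\noindent\emph{Step 6: the powers.}
Before stage $j$, version $v$ holds a list that is meant to consist of the vectors
\begin{equation}\label{eq:list}
\Big(\prod_{i\in T}\Delta_i\Big)\,(1,\vect y^v),\qquad T\subseteq\{1,\dots,j-1\}.
\end{equation}
The vector $\vect y$ of stage $j$ is the concatenation of the $V$ lists, padded with zeros to length $r$. After Step~5, version $v$ appends to its list the products that correspond to its own entries.

Suppose that $x\notin Z_v$ and $\|\vect y^v\|_\infty\le Y$. The entries \eqref{eq:list} are then unchanged by clamping, so by induction the list of version $v$ is always correct. Errors in other versions do no harm, because Steps~4 and~5 hold for every clamped vector.

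After the last stage, the integers $\Delta_1,\dots,\Delta_G$ are themselves in the list. Index them by the grid $\{0,\dots,M_0-1\}^p$. Their $pM_0^{p-1}$ line sums $S_\lambda$ are available integers of absolute value $O(L^{M^r})$. For each line $\lambda$, repeat the following $p$ times: multiply the current list by $S_\lambda$ and append the result. The list has length $O(1)$ throughout, so by Lemma~\ref{lem:int} each multiplication costs $4M^r\ell+O(1)$. Since $a_v(x)$ is a linear form in the $\Delta_j$, Lemma~\ref{lem:multi} shows that $a_v(x)^j\vect y^v$ is now available for all $j\le p$.

\medskip\noindent\emph{Step 7: the count.}
Adding the costs of Steps~4, 5 and~6 gives at most
\begin{equation}\label{eq:count}
B\ell\Big(1+\frac{4+3V}{M^r}+\frac{3Vr}M+\frac{4Vp^2}{M_0}\Big)+O(1)
\end{equation}
units, where the term $1$ accounts for the chain \eqref{eq:chain}. Choose first $M_0$, which fixes $r$, and then $M$, so that the bracket is at most $1+\zeta/2$. As $B\ell\le\kappa+O(1)$, the total is at most $(1+\zeta)\kappa$ for large $\kappa$.
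\end{proof}

Now fix $F$, $\vect u$ and $A$ as in Definition~\ref{def:elem}, and put $U(\vect x)=(\vect u(\vect x),A(\vect x)^{-1})$. This map is continuous, hence bounded, on $\cR$.

\begin{lemma}\label{lem:newton}
Let $D'\ge D\ge2$ be integers. There are a finite set $\mathcal I\subset\Z_{\ge0}^q$, independent of $D'$, and polynomial maps $P_{\vect\nu}$, $\vect\nu\in\mathcal I$, affine in their first argument $\vect x$, with the following property. If $\vect x\in\cR$ and
\[
\hat{\vect x}=\vect x+O(2^{-m/2}),\qquad(\vect a,J)=U(\vect x)+O(2^{-m/D}),\qquad\vect a'=\vect u(\vect x)+O(2^{-m/D'}),
\]
then, uniformly in $\vect x$ as $m\to\infty$,
\begin{equation}\label{eq:newton}
U(\vect x)=\sum_{\vect\nu\in\mathcal I}e^{\vect\nu\cdot\vect a'}P_{\vect\nu}(\vect x,\hat{\vect x},\vect a,J,\vect a')+O(2^{-m}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=2^{-m/D}$, and let $E_D$ be the Taylor polynomial of degree $D$ of the exponential. With coordinatewise operations, put $\tilde\Phi(\vect z)=F(\vect x,\vect z,e^{\vect a}E_D(\vect z-\vect a))$. For $\vect z=\vect u+O(\alpha)$,
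\[
\tilde\Phi(\vect z)=A(\vect z-\vect u)+O(\|\vect z-\vect u\|^2+\alpha^D).
\]
Define $\vect z_1=\vect a$ and $\vect z_{j+1}=\vect z_j-J\tilde\Phi(\vect z_j)$. Since $I-JA=O(\alpha)$, induction gives $\vect z_j=\vect u+O(\alpha^j)$ for $j\le D$.

The matrix $A$ is a polynomial in $(\vect x,\vect u,e^{\vect u})$. Substituting $\vect z_D$ for $\vect u$ and $e^{\vect a}E_D(\vect z_D-\vect a)$ for $e^{\vect u}$ gives $\tilde A=A+O(\alpha^D)$. By the Neumann series, $\sum_{j=0}^{D-1}(I-J\tilde A)^jJ=A^{-1}+O(\alpha^D)$.

Both approximations are polynomials in $(\vect x,\vect a,J,e^{\vect a})$ that depend only on $F$ and $D$. Thus, for some polynomial maps $R_{\vect\nu}$,
\[
U(\vect x)=\sum_{\vect\nu\in\mathcal I}e^{\vect\nu\cdot\vect a}R_{\vect\nu}(\vect x,\vect a,J)+O(2^{-m}).
\]
Replace $e^{\vect\nu\cdot\vect a}$ by $e^{\vect\nu\cdot\vect a'}E_{D'}(\vect\nu\cdot(\vect a-\vect a'))$. Replace $R_{\vect\nu}$ by its first-order Taylor polynomial in $\vect x$ about $\hat{\vect x}$. Each replacement changes the sum by $O(2^{-m})$.
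\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
The binomial theorem gives $\beta_k(\omega)\le t^\omega$, and hence the first inequality. Apply Proposition~\ref{prop:count} to the layering by depth. The volumes of the cells add up to at least $\vol_k(K)$, and each cell satisfies the bounds of Proposition~\ref{prop:vol}. This gives the remaining inequalities.\qed

\subsection*{Proof of Theorem~\ref{thm:exact}}
The lower bound in \eqref{eq:exact} is Corollary~\ref{cor:rank}. For the upper bound, an affine change of variables lets us assume $\cR\subseteq[0,1]^n$. The systems that define finitely many elementary functions can be joined into one, so it suffices to approximate $U$.

Regard $U$ as a map with $n'=2q+2q^2$ real coordinates. For real $m\ge0$, let $\mathcal N(m)$ be the least number of hidden units in a network that approximates all these coordinates within $2^{-m}$ on $\cR$. The function $\mathcal N$ is nondecreasing, and it is finite because ReLU networks are dense in $C(\cR)$. We derive a recursion for it. Fix $\zeta>0$ and $D'\ge D\ge2$, and let $m$ be large.

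Begin with a network of $\mathcal N(m/D)$ units whose output $\tilde U$ is within $2^{-m/D}$ of $U$. Its coordinates lie in a fixed bounded interval, which we rescale affinely to $[0,1]$. Put $n''=n+n'+2q$ and $V=2n''+1$, and let $p$ bound the degrees of the $P_{\vect\nu}$. Apply Proposition~\ref{prop:main} successively to the following $n''$ numbers:
\begin{itemize}
\item the $n$ coordinates of $\vect x$, with $\kappa=m/2$;
\item the $n'$ real coordinates of $\tilde U$, with $\kappa=m/D$;
\item once more, the $2q$ real coordinates of $\tilde U$ that approximate $\vect u$, with $\kappa=m/D'$.
\end{itemize}
In each version, the first input vector is $(1,\vect x)$, and the output of one application is the input vector of the next. The lengths of these vectors do not depend on $m$.

Fix $\vect x\in\cR$. Call a version $v$ \emph{good} if none of the $n''$ numbers lies in the set $Z_v$ of its application. Each application excludes at most one version, so at least $n''+1$ versions are good. In a good version the vectors are correct and bounded by a constant, which we take as $Y$. After undoing the rescaling, the rounded values form $\hat{\vect x}$, $(\vect a,J)$ and $\vect a'$ as in Lemma~\ref{lem:newton}. Every monomial of degree at most $p$ in their real coordinates, multiplied by $1$ or by any $x_i$, is available. Hence so are the real and imaginary parts of all the $P_{\vect\nu}$.

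Each real coordinate of $\vect a'$ is a fixed affine function of an available integer of absolute value $O(2^{m/D'})$. Extract the binary digits $\xi_i$ by Lemma~\ref{lem:tools}(b). There are $2qm/D'+O(1)$ of them, and for suitable complex constants
\[
e^{\vect\nu\cdot\vect a'}=c_{\vect\nu}\prod_i(1+c_{\vect\nu,i}\,\xi_i).
\]
Multiplying a complex number by one of these factors costs two units, by Lemma~\ref{lem:tools}(a). Evaluating the sum \eqref{eq:newton} in all versions thus costs at most $C_Dm/D'+O(1)$. The constant $C_D$ does not depend on $D'$, because $\mathcal I$ does not.

Finally, take the coordinatewise median of the $V$ results, using $O(1)$ maxima and minima. A majority of the versions is good, so the output is within $2^{C-m}$ of $U(\vect x)$ at every $\vect x\in\cR$, for a constant $C$ independent of $m$. We have shown that
\begin{equation}\label{eq:rec}
\mathcal N(m-C)\le\mathcal N(m/D)+(1+\zeta)\Big(\frac n2+\frac{n'+2q}D\Big)m+\frac{C_D}{D'}\,m+O(1).
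\end{equation}

Given $\zeta'\in(0,1)$, choose $\zeta$ small, then $D$ large, and then $D'$ large. By \eqref{eq:rec} and monotonicity, there is $m_0$ such that
\[
\mathcal N(m)\le\mathcal N(\zeta'm)+\Big(\frac n2+\zeta'\Big)m\qquad(m\ge m_0).
\]
Iterating gives $\mathcal N(m)\le\mathcal N(m_0)+\frac{n/2+\zeta'}{1-\zeta'}\,m$. As $\zeta'$ is arbitrary, $\limsup_m\mathcal N(m)/m\le n/2$. Take $m=\log_2\frac1\varepsilon$.\qed

\subsection*{Proof of Corollary~\ref{cor:width}}
Choose an interval on which $g''$ does not vanish. Propositions~\ref{prop:count} and~\ref{prop:vol} give $(\omega+1)^d\ge c\,\varepsilon^{-1/2}$ for some $c>0$.

For the converse, use the network behind \eqref{eq:rec} with $n=1$. In the application of Proposition~\ref{prop:main} to $x$, take $L$ to be a power of $\omega+1$. By Lemma~\ref{lem:tools}(c), the chain \eqref{eq:chain} of that application takes $m/(2\log_2(\omega+1))+O(1)$ layers of $\omega$ units. Give every other unit a layer of its own. By \eqref{eq:count}, \eqref{eq:rec} and the bound $\mathcal N(m)=O(m)$, the parameters can be chosen so that these other units number at most $\zeta'm$ for large $m$, for any prescribed $\zeta'>0$. Take $m=\log_2\frac1\varepsilon+C$.\qed

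\end{document}
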